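# The Midpoint Bound on Random Graphs: Limiting Guarantees and Branch and Bound Exponents for Minmax Regret Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Chassein and Goerigk introduced a two-scenario lower bound for minmax regret problems with interval costs. It gives an instance-dependent guarantee λ ≤ 2 for the midpoint solution. On random shortest path instances they observed values of λ well below 2 and a much faster branch and bound algorithm. We determine the asymptotics of both effects.

We consider random digraphs with n nodes whose average degree grows faster than log n. Each cost interval is a uniformly distributed multiple of an independent random shape. We compute the limits λ∞ of the guarantee and ρ∞ of the true approximation ratio, and prove the sharp inequality ρ∞ ≤ λ∞(3−λ∞)/2 ≤ 9/8.

For the standard branching scheme, started from the shortest path for upper costs, we find the exact exponent of the size of the search tree. Under a mild condition on small lower costs, the two-scenario bound reduces the tree of the older bound to at most its square root, up to a factor n^{o(1)}. A new bound with k scenarios reduces it to at most its k-th root. With slowly growing k, the problem is solved to optimality in almost linear time with high probability. On random layered graphs of fixed width, in contrast, branching on arcs needs exponentially many nodes with every bound derived from a distribution over scenarios.

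## 1 Introduction

Minmax regret is a standard criterion for optimization with uncertain costs. With interval costs it makes the shortest path problem strongly NP-hard [1]. The usual heuristic is the midpoint solution, which is a 2-approximation [8]. Exact methods include path ranking [10] and branch and bound [11]; see [4] for a survey.

Chassein and Goerigk [3] bound the optimal regret from below with two complementary extreme scenarios. Dividing the regret of the midpoint solution by this bound gives a guarantee λ ≤ 2. The best bound from an arbitrary distribution over scenarios is the value of a zero-sum game. It can be computed in polynomial time [9], and Gilbert and Spanjaard [6] use it within branch and bound.

In the worst case, all these bounds can be a factor of 2 away from the optimum. Their advantages have been shown by experiments, largely on random graphs. To our knowledge, these experiments have no theoretical counterpart. We therefore ask: *what does λ converge to on a random graph, what does its value say about the midpoint path, and how much of the search tree does the bound remove?*

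We answer this for graphs of average degree much larger than log n, with intervals [ML, MU], where M is uniform and independent of (L,U). All answers are given by one concave function g, the harmonic mean of (1−θ)L+θU. For example, if the upper cost is uniform and the lower cost is uniform below it, we obtain the following.

- The guarantee λ tends to 1/log 2 ≈ 1.443, while the true ratio tends to 1/(2 log² 2) ≈ 1.041.
- The branching scheme of [11], as specified in Section 5.1, creates n^{1+o(1)} nodes with its original bound and n^{0.278…+o(1)} nodes with the bound of [3]. With a bound introduced here, it creates n^{o(1)} nodes.
- At constant arc density, the shortest path for upper costs is exactly optimal with probability tending to 1. The algorithm of Montemanni and Gambardella [10] rests on the conjecture that an optimal path comes early in the ranking by upper costs. For this model, we prove that it comes first.

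Our probabilistic tools come from first passage percolation on the complete graph, in particular from Janson [7]. Here we have to follow several correlated cost functions at once, and to count the partial paths that a given bound cannot exclude.

Section 2 defines the model, and Section 3 collects estimates for short paths. Section 4 treats the approximation guarantee, and Section 5 treats branch and bound. Section 6 lists open questions.

## 2 Random Minmax Regret Problems and Notation

Let G = (V,E) be a digraph with n nodes and distinct terminals s and t. Let 𝒳 be the set of simple s–t paths. A scenario c chooses a cost c_e ∈ [ℓ_e,u_e] for each arc. We write c(x) for the cost of a path and SP(c) for the cost of a shortest s–t path. For S ⊆ E, let c^S equal u on S and ℓ elsewhere. It is well known (see [3, Lemma 2.1]) that

$$Reg(x):=\max_c\,\big(c(x)-SP(c)\big)=u(x)-SP(c^x).$$

The smallest regret is OPT. Put w^θ = (1−θ)ℓ+θu. The *midpoint path* x_mid is a shortest path for w^{1/2}, and the *upper path* x_up is a shortest path for u.

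For any random scenario C and any 𝒳′ ⊆ 𝒳,

$$\min_{x\in\mathcal X'}Reg(x)\ \ge\ \min_{x\in\mathcal X'}\mathbb E\,[C(x)-SP(C)].\tag{1}$$

We call the right-hand side a *distribution bound*. The distribution is *centered* if its mean is w^{1/2}. The bound and the guarantee of [3], and the true ratio, are

$$LB^*=SP(w^{1/2})-\tfrac12\min_{S\subseteq E}\big(SP(c^S)+SP(c^{E\setminus S})\big),\qquad \lambda=\frac{Reg(x_{mid})}{LB^*},\qquad \rho=\frac{Reg(x_{mid})}{OPT}.$$

**Definition 2.1.** A *shape* is a random pair (L,U) with 0 ≤ L ≤ U ≤ 1, 𝔼[1/U] < ∞ and ℙ(L<U) > 0. Fix a shape, and let δ = δ(n) ∈ (0,1] satisfy nδ/log n → ∞. In a *random instance*, each ordered pair of distinct nodes is an arc with probability δ. Each arc gets an interval [ML, MU], where M is uniform on [0,nδ] and independent of (L,U). Different pairs are independent.

The range of M is only a normalization, since a common factor in all costs changes neither ratios nor search trees. Missing arcs have cost ∞.

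The *uniform shape* has U = 1 and L uniform on [0,1]. It gives the family R-n-c-δ of [3, 11] if u_e is drawn uniformly from [0,c] and then ℓ_e uniformly from [0,u_e]. The description in [3] does not specify the sampling rule, and this is the reading we use.

Except in Section 5.4, all probabilistic results refer to Definition 2.1. Logarithms are natural, "whp" means with probability tending to 1, and limits of random variables are in probability. We write N = n^{γ+o(1)} if log N/log n → γ.

**Notation 2.2.** For θ ∈ [0,1] let

$$W_\theta=(1-\theta)L+\theta U,\qquad g(\theta)=1/\mathbb E[1/W_\theta],$$

with g(0) = 0 if 𝔼[1/L] = ∞. We abbreviate g₀ = g(0), g₁ = g(1) and K = ⌈√(log n)⌉.

**Lemma 2.3.** The function g is concave and strictly increasing on [0,1]. On (0,1] it is positive and differentiable, with g′(θ) = g(θ)² 𝔼[(U−L)/W_θ²].

*Proof.* Since W_θ ≥ θU, we may differentiate under the expectation for θ > 0. The derivative is positive because ℙ(L<U) > 0. The Cauchy–Schwarz inequality gives

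$$\mathbb E[W_\theta Z^2]\ \ge\ g(\theta)\,(\mathbb EZ)^2\tag{2}$$

for every integrable Z. Take Z proportional to min{m, 1/W_θ} and let m → ∞. This shows that g(θ) is the infimum of 𝔼[W_θZ²] over bounded Z with 𝔼Z = 1. Thus g is an infimum of nondecreasing affine functions on [0,1]. ∎

Integrating over M gives, for any ordered pair e and z, α > 0,

$$\mathbb P(w_e^\theta\le z)=\frac zn\,\mathbb E\min\Big\{\frac{n\delta}z,\frac1{W_\theta}\Big\},\qquad n\,\mathbb Ee^{-\alpha w_e^\theta}\le \mathbb E\min\Big\{n\delta,\frac1{\alpha W_\theta}\Big\}\le\frac1{\alpha g(\theta)}.\tag{3}$$

## 3 Short Paths in Random Graphs

We begin with a first moment estimate.

**Lemma 3.1.** Let w be i.i.d. arc costs with n𝔼e^{−αw_e} ≤ φ < 1. The expectation of Σ_p e^{−αw(p)} is at most 1/(1−φ) if p ranges over the simple paths starting at a given node. It is at most 1/(n(1−φ)) if p ranges over the simple paths between two given distinct nodes. In particular,

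$$\mathbb P(SP(w)\le z)\le \frac{e^{\alpha z}}{n(1-\varphi)}.$$

*Proof.* There are at most n^j, respectively n^{j−1}, such paths with j arcs. Each contributes at most (φ/n)^j. The last claim is Markov's inequality. ∎

To construct short paths, we compare with exponential costs. From now on, ξ denotes independent exponential costs of mean n on the complete digraph.

**Observation 3.2.** Suppose that ℙ(w_e ≤ z) ≥ z/(an) for all z ≤ z₀. Then w and ξ can be coupled, independently for each arc, so that w_e ≤ aξ_e whenever aξ_e ≤ z₀.

This is the quantile coupling, as ℙ(aξ_e ≤ z) ≤ z/(an). By (3), it applies to w^θ for large n whenever a > g(θ) is fixed and z₀ = O(log n).

We use the standard description of Dijkstra's algorithm for exponential costs [7]. Grow a shortest path tree from a root, or towards a root, inside a set of m nodes. When the tree has i nodes, its radius increases by an exponential variable of rate i(m−i)/n. The new arc is uniform among the i(m−i) candidates. All these choices are independent.

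If m = (1−o(1))n and we stop at r = o(n) nodes, the radius has mean (1+o(1))Σ_{i<r}1/i and variance O(1). Hence, for fixed ε > 0,

$$\mathbb P(\text{radius}>\log r+\varepsilon\log n)=O(\log^{-2}n).\tag{4}$$

A run towards a root reveals information only about arcs whose head is in the tree.

Sharper results than the next lemma are known for undirected complete graphs [5]. We give a short proof of the directed statement.

**Lemma 3.3.** For every ε > 0, whp there are K arc-disjoint s–t paths, each of ξ-length at most (1+ε) log n.

*Proof.* Let t₁,…,t_K be the tails of the K cheapest arcs from V∖{s,t} to t. The most expensive of these arcs has expected cost O(K), so whp all cost at most (ε/3) log n.

Put r = ⌈n/(log n)^{2/3}⌉, so that Kr = o(n). For j = 1,…,K, grow a tree T_j with r nodes towards t_j. It avoids s, t, the other roots and the earlier trees, so each run sees only unrevealed arcs. By (4) and a union bound, whp all radii are at most (1+ε/3) log n.

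The cheapest arc from s into T_j is exponential with mean n/r ≤ (log n)^{2/3}. Whp all K of these arcs cost at most (ε/3) log n. The j-th path enters T_j by this arc, follows the tree to t_j, and continues to t. ∎

**Corollary 3.4.** For each θ ∈ [0,1] we have SP(w^θ)/log n → g(θ). Moreover, for every ε > 0 the following holds whp. For every I ⊆ E and every 1 ≤ k ≤ K, there are arc-disjoint s–t paths y₁,…,y_k with

$$\frac1k\sum_{j=1}^k c^I(y_j)\ \le\ (g_0+\varepsilon)\log n+\frac{u(I)}K.\tag{5}$$

*Proof.* The lower bound on SP(w^θ) is trivial if g(θ) = 0. Otherwise, apply Lemma 3.1 with α = (1+ε)/g(θ) and z = (1−ε)g(θ) log n. The upper bound follows from Observation 3.2 and Lemma 3.3.

For θ = 0, these two results give K arc-disjoint paths of ℓ-length at most (g₀+ε) log n. Passing from ℓ to c^I increases their total length by at most u(I). Take the k shortest of them. ∎

## 4 The Limit of the Approximation Guarantee

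### 4.1 General Shapes

**Theorem 4.1.** For a random instance,

$$\frac{OPT}{\log n}\to g_1-g_0,\qquad \frac{Reg(x_{up})}{\log n}\to g_1-g_0,\qquad \frac{LB^*}{\log n}\to g(\tfrac12)-g_0 .$$

The best bound from a centered distribution has the same limit as LB*. Furthermore,

$$\lambda\to\lambda_\infty:=1+\frac{g'(\frac12)}{2\,(g(\frac12)-g_0)},\qquad \rho\to\rho_\infty:=\lambda_\infty\,\frac{g(\frac12)-g_0}{g_1-g_0}.$$

*Proof.* Use (5) with k = 1 and I = x, together with SP(c^x) ≥ SP(ℓ). Whp, all x ∈ 𝒳 satisfy

$$(1-1/K)\,u(x)-(g_0+\varepsilon)\log n\ \le\ Reg(x)\ \le\ u(x)-(g_0-\varepsilon)\log n.\tag{6}$$

As SP(u)/log n → g₁, the first two limits follow.

Every centered bound is at most SP(w^{1/2}) − SP(ℓ). Conversely, take y₁ and y₂ from (5) with I = ∅ and k = 2, and let S = y₂. Then c^S is low on y₁, and c^{E∖S} is low on y₂. Hence LB* ≥ SP(w^{1/2}) − (g₀+ε) log n. This gives the limits for LB* and for the best centered bound.

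Finally, let Δ = u(x_mid) − ℓ(x_mid). For every θ,

$$SP(w^\theta)\le w^\theta(x_{mid})=SP(w^{1/2})+(\theta-\tfrac12)\Delta .$$

For fixed 0 < η < 1/2, this yields

$$\frac{SP(w^{1/2+\eta})-SP(w^{1/2})}{\eta}\ \le\ \Delta\ \le\ \frac{SP(w^{1/2})-SP(w^{1/2-\eta})}{\eta}.$$

Divide by log n, let n → ∞, and then let η → 0. We obtain Δ/log n → g′(1/2). Since u(x_mid) = SP(w^{1/2}) + Δ/2, inequality (6) gives

$$Reg(x_{mid})/\log n\to g(\tfrac12)+\tfrac12g'(\tfrac12)-g_0 .$$

The limits of λ and ρ follow. ∎

The limits do not depend on the density. They are also linked by an inequality that does not depend on the shape.

**Theorem 4.2.** For every shape,

$$\rho_\infty\ \le\ \frac{\lambda_\infty(3-\lambda_\infty)}2\ \le\ \frac98 .$$

For each value of λ∞ in (1,2], some shape attains equality in the first inequality. In particular, 9/8 is attained.

*Proof.* On the space of random variables Z with 𝔼[UZ²] < ∞, define

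$$Q_0(Z,Y)=\mathbb E[LZY]-g_0\,\mathbb EZ\,\mathbb EY,\qquad Q_1(Z,Y)=\mathbb E[(U-L)ZY].$$

All these variables are integrable, because 𝔼[1/U] < ∞. Both forms are positive semidefinite, the first by (2).

Let Z = g(1/2)/W_{1/2} and Y = g₁/U. Both lie in the space and have mean 1. Put A = g(1/2) − g₀ and B = g₁ − g₀. Substitution gives

$$Q_0(Z,Y)+\tfrac12Q_1(Z,Y)=A,\qquad Q_0(Z,Z)+\tfrac12Q_1(Z,Z)=A,\qquad Q_0(Y,Y)+Q_1(Y,Y)=B.$$

By Lemma 2.3, Q₁(Z,Z) = g′(1/2) = 2A(λ∞−1). Therefore Q₀(Z,Z) = A(2−λ∞).

Apply the Cauchy–Schwarz inequality for Q₀⊕Q₁ to the pairs (Z, Z/2) and (Y,Y):

$$A^2\le\Big(Q_0(Z,Z)+\tfrac14Q_1(Z,Z)\Big)B=\frac{3-\lambda_\infty}2\,AB .$$

Since ρ∞ = λ∞A/B, the first inequality follows. Its right-hand side is largest at λ∞ = 3/2, where it equals 9/8.

For equality, let U = 1, and let L be 0 with probability q ∈ (0,1] and 1 otherwise. Then g(θ) = θ/(q+(1−q)θ), and

$$\lambda_\infty=\frac{1+3q}{1+q},\qquad \frac AB=\frac1{1+q}=\frac{3-\lambda_\infty}2 .$$

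The choice q = 1/3 gives ρ∞ = 9/8. ∎

When g₀ = 0, the bound 9/8 is the classical Kantorovich inequality for the ratio U/W_{1/2} ∈ [1,2], under the measure weighted by 1/W_{1/2}.

Theorem 4.2 changes how a large guarantee should be read on these graphs. Beyond 3/2, a larger λ∞ gives a *smaller* upper bound on the true ratio. If λ∞ = 2, the midpoint path is asymptotically optimal.

### 4.2 The Uniform Shape

For the uniform shape, g(θ) = (1−θ)/log(1/θ), with g₀ = 0 and g₁ = 1. Hence

$$\lambda_\infty=\frac1{\log 2}\approx1.443,\qquad \rho_\infty=\frac1{2\log^22}\approx1.041 .$$

So the midpoint path is whp not optimal. We now show that the upper path is. First we bound the probability of a near tie.

**Lemma 4.3.** The probability that two distinct s–t paths have ξ-length at most SP(ξ)+ε is at most 3εe^ε.

*Proof.* Run Dijkstra's algorithm from s to completion. Let d denote the distances, and let x* be the tree path to t. Suppose that another path has length at most d(t)+ε, and let (a,b) be its last arc outside x*. Then b lies on x*, the arc is not a tree arc, and d(a)+ξ_{ab} ≤ d(b)+ε.

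Given the run, the cost of a non-tree arc is max{0, d(b)−d(a)} plus an exponential variable of mean n. This variable must be at most ε, and we must have d(a) ≤ d(b)+ε. The probability in question is therefore at most

$$\frac\varepsilon n\ \mathbb E\sum_{b\text{ on }x^*}\big|\{a: d(a)\le d(b)+\varepsilon\}\big| .$$

Let b be the i-th node reached. A tree with j nodes grows at rate at most j, so the expected size of the set belonging to b is at most ie^ε.

Each new node attaches to a uniformly chosen earlier node. The fraction of tree nodes in the subtree of b is thus a martingale that starts at 1/i. Hence b is an ancestor of the j-th node with probability 1/i for each j > i. It follows that b lies on x* with probability at most 1/i + 1/(n−1), and this event is independent of the arrival times. The expectation is at most e^ε Σ_{i≤n}(1+i/(n−1)) ≤ 3ne^ε. ∎

**Theorem 4.4.** For the uniform shape and constant δ, whp x_up is the unique path of minimum regret.

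*Proof.* Fix 0 < ε < 1. By (3), n𝔼e^{−αℓ_e} ≤ (1+log(αnδ))/α for α = (1+ε) log n and large n. This tends to 1/(1+ε). Lemma 3.1 gives SP(ℓ) ≥ 1−ε whp.

Now keep only the arcs with u_e > log² n. For z ≤ 2, the probability that a pair is such an arc and has ℓ_e ≤ z is

$$\int_{\log^2n}^{n\delta}\frac zv\,\frac{dv}n=\frac zn\log\frac{n\delta}{\log^2n}.$$

Apply Observation 3.2 with 1/a = log(nδ/log² n) = (1−o(1)) log n, and then Lemma 3.3. Whp the kept arcs contain an s–t path of ℓ-length at most 1+ε. It shares no arc with any x that has u(x) ≤ log² n.

All such x, which whp include x_up, therefore satisfy |SP(c^x) − 1| ≤ ε. Consequently,

$$Reg(x)-Reg(x_{up})\ \ge\ u(x)-u(x_{up})-2\varepsilon .$$

Whp every remaining path has regret at least log² n − SP(u) > Reg(x_up). So, up to an event of probability o(1), the claim fails only if a second path has u-length at most SP(u)+2ε.

We may generate the upper costs as u_e = n(1−e^{−ξ_e/n}), keeping e if u_e ≤ nδ. If either length of a path is O(log n), then all its arcs are kept and its two lengths differ by o(1), uniformly. By Lemma 4.3, the failure probability is O(ε)+o(1). Let ε → 0. ∎

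## 5 The Size of Branch and Bound Trees

### 5.1 The Branching Scheme and the Bounds

We use the basic scheme of [11]. A search node (p,O) consists of a simple path p starting at s, called the *prefix*, and a set O of excluded arcs. It represents the set 𝒳(p,O) of s–t paths that begin with p and avoid O. At the root, p has no arcs and O is empty. The first incumbent is x_up.

A node is closed if 𝒳(p,O) is empty or its lower bound is at least the regret of the incumbent. Otherwise, we compute a shortest path in 𝒳(p,O) and update the incumbent. If p ends in t, the node is then closed. If not, let e be the first arc of the computed path after p. We branch into (p+e, O) and (p, O+e).

This shortest path may be computed for u, as in [11], or for w^{1/2}, as in a variant in [3]. Nodes may be processed in any order. We also allow O to be enlarged by arcs that touch p and belong to no path in 𝒳(p,O). Thus every arc of O has an endpoint on p.

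The bound of [11] is

$$LB_{old}(p,O)=\min_{x\in\mathcal X(p,O)}u(x)-SP(c^{E\setminus O}).$$

Theorem 4.1 shows that no centered distribution improves asymptotically on LB*. We therefore extend the construction of [3] by moving the center.

**Definition 5.1.** Let k ≥ 2. Consider k equally likely extreme scenarios. Arcs of p are high in all of them, arcs of O are low in all of them, and every other arc is low in exactly one. Let LB_k(p,O) be the best bound (1) for 𝒳(p,O) from such a distribution.

The bound LB₂ is the branch and bound version of LB* used in [3]. In general,

$$LB_k(p,O)=\min_{x\in\mathcal X(p,O)}\big(u(p)+w^{1-1/k}(x\setminus p)\big)-\frac{F_k}k,\tag{7}$$

where F_k is the smallest possible sum of the k shortest path values.

The number F_k is the minimum cost of an integral s–t flow of value k with the following costs. Arcs of p cost u_e per unit, and arcs of O cost ℓ_e per unit. Every other arc costs ℓ_e for the first unit and u_e for each further unit.

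To see this, note that the k shortest paths of any admissible scenarios form a flow of no larger cost. Conversely, decompose an optimal flow into k paths, and make each used free arc low in the scenario of one path through it. Hence LB_k can be computed with k+1 runs of Dijkstra's algorithm, using successive shortest paths for the flow.

### 5.2 Counting Prefixes

For θ ∈ (0,1], let N_θ(b) be the number of prefixes p that extend to some x ∈ 𝒳 with

$$u(p)+w^\theta(x\setminus p)\le b\log n .$$

**Lemma 5.2.** Let b > g(θ) and γ = (b−g(θ))/g₁. Then whp N_θ(b) ≤ n^{γ+o(1)}. If γ < 1, then whp N_θ(b) ≥ n^{γ−o(1)}, even if we count only prefixes that avoid t and have u(p) ≤ (b−g(θ)) log n.

*Proof.* For the upper bound, put z = b log n, α = (1+ε)/g(θ) and β = (1+ε)/g₁. Then β ≤ α. Fix a prefix p that avoids t, and condition on its costs. An extension uses other arcs. By Lemma 3.1, a suitable extension exists with probability at most

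$$\min\{1,\ Ce^{\alpha(z-u(p))}/n\}\ \le\ C\,e^{\beta(z-u(p))}\,n^{-\beta/\alpha}.$$

Here C = C(ε) ≥ 1, and we used min{1,y} ≤ y^{β/α}. Sum over p and apply Lemma 3.1 to u. Prefixes ending in t contribute only O(e^{βz}/n). Thus

$$\mathbb EN_\theta(b)=O\big(n^{((1+\varepsilon)b-g(\theta))/g_1}\big).$$

Markov's inequality gives the upper bound, as ε is arbitrary.

For the lower bound, fix 0 < γ′ < γ. Choose a > g(θ), a′ > g₁ and ε > 0 with

$$a(1+2\varepsilon)+a'(\gamma'+\varepsilon)<b .$$

Use Observation 3.2 with z₀ = b log n to couple w^θ with aξ, and u with a′ξ′. The variables ξ_e and ξ′_e may be dependent, but different arcs remain independent.

First grow a ξ-tree T towards t in V∖{s}, with r = ⌈n/√(log n)⌉ nodes. Then grow a ξ′-tree S from s in V∖T, with ⌈n^{γ′}⌉ nodes. The two runs examine disjoint sets of arcs. By (4), whp their radii are at most (1+ε) log n and (γ′+ε) log n.

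For v ∈ S, consider the best route that enters T by one arc and then follows T to t. Given both runs, memorylessness shows that its ξ-length is at most the radius of T plus an exponential variable of mean n/r. This variable exceeds ε log n with probability o(1). By Markov's inequality, whp at least half of the nodes of S have a route of ξ-length at most (1+2ε) log n.

For each such v, the tree path p from s to v and this route form a simple s–t path. By the choice of constants, p is counted by N_θ(b). Moreover, u(p) ≤ a′(γ′+ε) log n ≤ (b−g(θ)) log n. This gives at least n^{γ′}/2 prefixes. ∎

### 5.3 The Exponents

For k ≥ 1, define

$$\gamma_k=1-\frac{g(1-1/k)}{g(1)} .$$

**Theorem 5.3.** Run the scheme of Section 5.1 on a random instance.

1. With LB_k, for fixed k ≥ 2, the search tree has n^{γ_k+o(1)} nodes.
2. If ℙ(L ≤ z) = O(z) as z → 0, then with LB_old the search tree has n^{γ₁+o(1)} nodes.
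3. The exponents satisfy 0 < γ_k ≤ γ₁/k.

*Proof.* Statement 3 follows from Lemma 2.3, since concavity gives g(1−1/k) ≥ g₁ − (g₁−g₀)/k. For the other statements, fix a small ε > 0 and put θ = 1−1/k. By Corollary 3.4 and Theorem 4.1, we may assume that (5) holds, and that SP(ℓ), SP(u), OPT and Reg(x_up) are within ε log n of their asymptotic values.

*Upper bounds.* Suppose that (p,O) is branched under LB_k. Let x attain the minimum in (7), with value D ≥ u(p). The paths given by (5) for I = p form a feasible flow, so

$$F_k/k\le(g_0+\varepsilon)\log n+D/K .$$

Since the node is branched, D − F_k/k < Reg(x_up). For large n, this gives

$$D\le(g_1+3\varepsilon)\log n.\tag{8}$$

So p is counted by N_θ(g₁+3ε).

Under LB_old, a branched node contains a path x with u(x) < SP(u) + Reg(x_up). So its prefix is counted by N₁(2g₁−g₀+2ε).

It remains to bound the number of branched nodes with the same prefix. They lie on one root-to-leaf path of the search tree and branch on distinct arcs that leave the end of p. In both cases above, the node contains a path x with u(x) = O(log n). Since w^{1/2} ≥ u/2, its branching arc satisfies u_e ≤ 2u(x) = O(log n). By (3) and a Chernoff bound, whp every node of G has only O(log n) outgoing arcs of such cost.

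The tree thus has O(log n) nodes per counted prefix. Lemma 5.2 and ε → 0 give both upper bounds.

*Lower bound for LB_k.* Let p be counted by N_θ(g₁−3ε), with extension x. Consider a search node that contains x and whose prefix p′ is a proper initial segment of p. Since F_k/k ≥ SP(ℓ) and w^θ ≤ u, its bound is at most

$$u(p)+w^\theta(x\setminus p)-SP(\ell)\ \le\ (g_1-g_0-2\varepsilon)\log n\ <\ OPT .$$

So the node is branched. The child containing x has prefix p′, or p′ extended by the next arc of p. Starting at the root, we therefore reach a node with prefix p. The tree has at least N_θ(g₁−3ε) nodes, and Lemma 5.2 applies.

*Lower bound for LB_old.* Put a = g₁−g₀−4ε > 0 and z = (g₁−2ε) log n. By Lemma 5.2 with θ = 1, there are at least n^{a/g₁−o(1)} prefixes p that avoid t, satisfy u(p) ≤ a log n, and extend to a path x with u(x) ≤ (a+g₁) log n.

We must show that the low costs on O rarely help the bound. Call p *spoiled* if some path leads from a node of p to t, has no further node on p, and has length at most z when its first arc costs ℓ and its other arcs cost u.

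Let β = (1+η)/g₁ for a small η > 0. The assumption on L and (3) give 𝔼e^{−βℓ_e} = O(log n/n). Sum over the number of further arcs, as in Lemma 3.1. Given its own costs, a prefix with j arcs is then spoiled with probability at most (j+1)e^{βz}·O(log n/n). The expected number of spoiled prefixes with u(p) ≤ a log n is therefore at most

$$n^{\beta a}\sum_{j\ge0}\frac{j+1}{(1+\eta)^{j}}\;e^{\beta z}\,O\Big(\frac{\log n}n\Big)\ \le\ n^{(a-\varepsilon)/g_1},$$

if η is small enough and n is large. So whp at least n^{a/g₁−o(1)} of our prefixes are not spoiled.

Let p be one of them. Consider a search node that contains its extension x and whose prefix is a proper initial segment of p. Every arc of O has an endpoint on p. The part of any s–t path after its last visit to p thus has c^{E∖O}-length greater than z. Hence

$$LB_{old}\le u(x)-z\le(g_1-g_0-2\varepsilon)\log n<OPT .$$

As before, a node with prefix p is created. Let ε → 0. ∎

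For the uniform shape, the exponents are as follows.

| Bound | LB_old | LB₂ | LB₃ | LB₅ | LB₁₀ |
|---|---|---|---|---|---|
| Exponent | 1 | 0.279 | 0.178 | 0.104 | 0.051 |

The lower bound for LB₂ uses only that the free arcs have mean cost w^{1/2}. So in this scheme, no distribution that is centered on the free arcs has a smaller exponent, however many scenarios it uses. Moving the center removes the polynomial growth.

**Corollary 5.4.** With the bound LB_K, where K = ⌈√(log n)⌉, the scheme always returns a path of minimum regret. On a random instance, whp it creates n^{o(1)} nodes and uses |E|·n^{o(1)} arithmetic operations. At the root, LB_K/OPT → 1.

*Proof.* Correctness follows from (1). The derivation of (8) is also valid for k = K. For any fixed θ ∈ [1/2,1) and large n, we have w^{1−1/K} ≥ w^θ. Hence every branched prefix is counted by N_θ(g₁+3ε), and there are again O(log n) nodes per prefix. Letting θ → 1 and ε → 0 in Lemma 5.2 gives n^{o(1)} nodes. Each needs O(K) runs of Dijkstra's algorithm.

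At the root, (5) gives LB_K ≥ SP(w^θ) − (g₀+ε) log n. The last claim follows from Corollary 3.4 and Theorem 4.1. ∎

In particular, the game-theoretic bound of [6, 9], which lies between LB_K and OPT, is asymptotically exact on random instances.

### 5.4 Layered Graphs

The second family tested in [3] behaves differently. It consists of layers of equal width, with all arcs from each layer to the next. The node s is joined to the first layer, and the last layer is joined to t. Independently for each arc, m is uniform on [1,c_max], u_e is uniform on [m,(1+d)m], and ℓ_e is uniform on [(1−d)m,m].

The proof below counts leaves over a product of small gadgets, a standard method for branch and bound lower bounds (see, e.g., [2]).

**Theorem 5.5.** Fix a width of at least 2, c_max > 1 and d ∈ (0,1]. Whp a random layered instance with n nodes has the following property. Every branch and bound tree that branches by including or excluding an arc, and prunes by infeasibility or distribution bounds, needs 2^{Ω(n)} leaves to prove optimality.

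*Proof.* Put ζ = min{d, (c_max−1)/5}. Call an arc *cheap* if ℓ_e and u_e are within ζ/32 of 1+ζ/4 and 1+3ζ/4, respectively. Call it *expensive* if ℓ_e > 1+4ζ. Both events have positive probability.

Take Ω(n) disjoint windows of five consecutive layers. In each, designate a node a in the second layer, nodes b₁ and b₂ in the third, and a node a′ in the fourth. A window is *good* if the arcs into a, the arcs out of a′ and the arcs of the two routes a b_i a′ are cheap, and all its other arcs are expensive. Whp the number J of good windows is Ω(n).

In every scenario, four cheap arcs cost less than any crossing of a good window that uses an expensive arc. So all shortest paths, and all paths of minimum regret, use one of the two routes in each good window.

Fix an optimal path. Let Y be the set of 2^J paths obtained from it by choosing these routes freely. In each scenario, the regret of a path in Y is a sum of J+1 terms. Each good window contributes the excess of the chosen route over the cheaper route. The remaining term is the same for all of Y; let R be its maximum over all scenarios.

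The terms depend on disjoint sets of arcs, and the maximum of each window term lies in [7ζ/8, 9ζ/8]. Thus OPT ≥ R + 7ζJ/8.

The paths of Y in one leaf, if there are any, form a subcube in which f windows are undecided. In every scenario, one route of each window has excess zero. Averaging over the subcube shows that every distribution bound at this leaf is at most

$$R+\tfrac98\,\zeta\,(J-f/2).$$

Pruning requires a bound of at least OPT, so f ≤ 4J/9. Hence at least 2^{5J/9} leaves are needed to cover Y. ∎

## 6 Conclusions and Further Research

On the random graphs of Definition 2.1, one function determines the guarantee λ, the true quality of the midpoint path and the size of the search trees. The two-scenario bound is asymptotically the best centered bound. Its remaining gap comes from centering, and a flow computation with more scenarios closes it. On layered graphs of fixed width, no choice of distribution avoids exponential trees.

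This agrees qualitatively with the experiments in [3], where the two-scenario bound gives large savings and the layered family remains difficult for branch and bound. Our statements are asymptotic on the scale log n, and we prove no rates of convergence. The averages of λ reported in [3] for the R family lie between 1.53 and 1.72, above the limit 1.443 for the uniform shape. It would be useful to determine the second-order terms.

Two further questions remain. Our model excludes constant average degree, as well as cost laws with fewer cheap arcs, such as the uniform law on the triangle 0 ≤ ℓ ≤ u ≤ 1. We do not know the sharp replacement for 9/8 in those cases. We also do not know the best exponent that a centered bound can achieve when branching is not restricted to prefixes.

## References

[1] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics* 138 (2004), 289–301.

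[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming* 198 (2023), 787–810.

[3] A. Chassein and M. Goerigk. A new bound for the midpoint solution in minmax regret optimization with an application to the robust shortest path problem. *European Journal of Operational Research* 244 (2015), 739–747. Numbering, instance families and data refer to the preprint of May 15, 2014.

[4] C. Filippi, F. Maggioni and M. G. Speranza. Robust and distributionally robust shortest path problems: A survey. *Computers & Operations Research* 182 (2025), 107096.

[5] S. Gerke, B. F. Mezei and G. B. Sorkin. Successive shortest paths in complete graphs with random edge weights. *Random Structures & Algorithms* 57 (2020), 1205–1247.

[6] H. Gilbert and O. Spanjaard. A double oracle approach to minmax regret optimization problems with interval data. *European Journal of Operational Research* 262 (2017), 929–943. arXiv:1602.01764.

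[7] S. Janson. One, two and three times log n/n for paths in a complete graph with random weights. *Combinatorics, Probability and Computing* 8 (1999), 347–361.

[8] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97 (2006), 177–180.

[9] A. Mastin, P. Jaillet and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. *Proceedings of ISAAC 2015*. arXiv:1401.7043.

[10] R. Montemanni and L. M. Gambardella. An exact algorithm for the robust shortest path problem with interval data. *Computers & Operations Research* 31 (2004), 1667–1680.

[11] R. Montemanni, L. M. Gambardella and A. V. Donati. A branch and bound algorithm for the robust shortest path problem with interval data. *Operations Research Letters* 32 (2004), 225–232.
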